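# Nonlocal Wasserstein Geometry on Sparse Lévy Graphs: Collapse and a Sharp Sampling Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Zheng, Gao and Duan replace the dense graph of a Lévy kernel by a random graph with $m$ draws per node and prove an $O(m^{-1/2})$ operator error on a fixed grid. We determine when their scheme preserves the logarithmic-mean transport metric under mesh refinement. We work on a periodic grid with $N$ nodes in dimension $d\ge2$, with Lévy exponent $0<\alpha<2$ and a fixed number of local neighbors. The difference between the sparse and full metrics tends to zero uniformly, in probability, if and only if $m/m_c\to\infty$, where

$$m_c=N^{\alpha/d}\,\frac{\log N}{\log\log N\;\log\log\log N}.$$

If $m/m_c\to0$, the entire sparse Wasserstein space collapses to a point. If $m/m_c$ has a positive finite limit, the sparse metric is asymptotic to a different, explicit metric, created by rare nodes of large degree. Changing the sampling exponent restores consistency with $O(\log^2N)$ draws per node. Among all graphs with at most $mN$ edges that retain half of the long-range weight, the best uniform error is $m^{-\Theta(1)}$ for large $m$ and sufficiently fine grids.

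## 1 Introduction

Transport metrics with logarithmic-mean mobility turn reversible jump dynamics into gradient flows of the entropy. They were introduced on graphs by Maas [13], Mielke [14] and Chow, Huang, Li and Zhou [3], and for Lévy kernels by Erbar [5]. Slepčev and Warren [16] studied their topology and local limits. Recently, Zheng, Gao and Duan [19] built a damped Hamiltonian sampler on this geometry. To reduce its cost, they keep the local edges, draw $m$ further edges per node from the Lévy kernel, and reweight them to remove the bias.

The sparse approximation error in [19, Proposition 3.1 and Theorem 3.2] decays like $m^{-1/2}$, with constants that depend on the grid. It is natural to ask whether such estimates can be strengthened to a mesh-independent approximation of the geometry itself. Unbiasedness does not decide this question. A distance is an infimum over curves of densities, and a curve can adapt to the realized graph.

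Convergence of discrete transport metrics is known for lattices [7] and random geometric graphs [8]. The closest precedent for a failure of convergence is due to Gladbach, Kopfer and Maas [9], who showed that oscillating densities can lower the transport cost on anisotropic meshes. Gladbach and Kopfer [10] treat random graphs with bounded degrees and edge lengths. The limits in these works are local, and their hypotheses exclude Lévy graphs. The mechanism found here also has a spectral analogue: Krivelevich and Sudakov [12] showed that the largest star determines the top eigenvalue of a sufficiently sparse random graph.

This paper settles the question on periodic grids, for $d\ge2$ and $0<\alpha<2$. There are three contributions. First, we find the exact threshold $m_c$ for consistency and identify the metric at the threshold, including its constant. Second, we quantify the collapse below the threshold. For fixed $m$ and mesh size $h$, the diameter is at most $h^{\alpha/2}$ times a power of $\log N$, although the kinetic energy of any prescribed bounded density and Lipschitz potential is asymptotically correct. Third, we give much sparser consistent graphs, and a lower bound for every graph of given average degree that retains half of the long-range weight.

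Section 2 defines the metrics and the sampling scheme. Section 3 states the results and proves the inequality behind the threshold, and Section 4 discusses their scope. The remaining proofs are in the appendices.

## 2 Nonlocal Wasserstein Geometry and Sparse Graphs

### 2.1 Preliminaries

Fix $d\ge2$ and $0<\alpha<2$. For $n\ge8$, let $h=1/n$, $V=h\mathbb Z^d/\mathbb Z^d$, $N=n^d$ and $L=\log N$. We write $|i-j|$ for the Euclidean distance on the torus and $\operatorname{Lip}$ for the corresponding Lipschitz constant. Let $\mathcal P$ be the set of probability vectors on $V$. The uniform vector on $B\subset V$ is $U_B$, and $\operatorname{Var}_B$ is the variance under $U_B$. We omit the subscript when $B=V$.

The logarithmic mean

$$\theta(s,t)=\frac{s-t}{\log s-\log t}=\int_0^1s^at^{1-a}\,da$$

is concave, nondecreasing, $1$-homogeneous and at most $(s+t)/2$. Symmetric weights $w_{ij}\ge0$ define the form

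$$\mathcal E^w_\rho(\phi)=\frac12\sum_{i\ne j}w_{ij}\,\theta(\rho_i,\rho_j)(\phi_i-\phi_j)^2,$$

which is twice the kinetic energy in [19]. For a nonnegative form $\mathcal F_\rho(\phi)$ that is convex and $2$-homogeneous in $\phi$, set

$$|v|_{\mathcal F,\rho}=\sup\{\langle\phi,v\rangle:\mathcal F_\rho(\phi)\le1\},\qquad W_{\mathcal F}(\mu,\mu')=\inf\int_0^1|\dot\rho_t|_{\mathcal F,\rho_t}\,dt .$$

The infimum runs over absolutely continuous curves of nonnegative vectors from $\mu$ to $\mu'$. For $\mathcal F=\mathcal E^w$ this is the metric $W_w$ of [13, 6]. Its square is jointly convex [6, Proposition 2.11] and $1$-homogeneous. Hence, for pairs of nonnegative vectors of equal mass,

$$W_w^2\Big(\sum_a\mu_a,\sum_a\mu_a'\Big)\le\sum_aW_w^2(\mu_a,\mu_a').\tag{2.1}$$

Diameters and the norm $\|\cdot\|_\infty$ of a difference of metrics are suprema over $\mathcal P\times\mathcal P$.

The full Lévy graph has weights $\nu_{ij}=h^d|i-j|^{-d-\alpha}$, form $\mathcal E$ and metric $W$. For $R>0$,

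$$\sum_{j:\,|i-j|\le R}\nu_{ij}|i-j|^2\le CR^{2-\alpha},\qquad\sum_{j:\,|i-j|>R}\nu_{ij}\le CR^{-\alpha}.\tag{2.2}$$

In particular, $\mathcal E_\rho(\phi)\le C\operatorname{Lip}(\phi)^2\sum_i\rho_i$. Together with Lemma A.1, this gives $c\le\operatorname{diam}W\le C$.

### 2.2 Sampling scheme

Fix $k_{\rm loc}\ge2d$. The symmetric $k_{\rm loc}$-nearest-neighbor edges are kept with weight $\tilde\nu_{ij}=\nu_{ij}$. Each node $i$ then makes $m$ independent draws with probabilities $p_{ij}\propto|i-j|^{-d-\beta}$, $j\ne i$. For a pair that is not a local edge, let $\zeta_{ij}$ indicate that one endpoint has drawn the other, and put

$$\tilde\nu_{ij}=\zeta_{ij}\,\frac{\nu_{ij}}{Q_{ij}},\qquad Q_{ij}=\mathbb E\zeta_{ij}=1-(1-p_{ij})^{2m}.$$

We write $\tilde{\mathcal E}$ and $\tilde W$ for the resulting form and metric. The scheme analyzed in [19, Section 3.3] has $\beta=\alpha$. We also consider $\beta=0$, which is Kleinberg's small-world law [11].

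Throughout, $m$ may depend on $n$. The abbreviation "whp" means with probability tending to one as $n\to\infty$. Constants depend only on $d,\alpha,k_{\rm loc}$, and on the parameters $A,\lambda,\kappa$ where these occur. Terms $o(1)$ are uniform over nodes, measures and test functions.

### 2.3 The critical metric

For $\kappa\ge0$, define

$$\mathcal E^\kappa_\rho(\phi)=\max_{0\le\sigma\le\rho}\Big\{\mathcal E_{\rho-\sigma}(\phi)+\kappa\sum_i\sigma_i\max_j(\phi_i-\phi_j)^2\Big\},\tag{2.3}$$

and let $W^\kappa\le W$ be its metric. The mass $\rho-\sigma$ moves by Lévy transport. The mass $\sigma$ carries flux to or from arbitrary locations, with a mobility independent of distance. The form (2.3) is translation invariant, concave in $\rho$ and convex in $\phi$. It equals $\mathcal E$ when $\kappa=0$.

## 3 Convergence analysis

### 3.1 The sampling threshold

For a prescribed density and potential, one draw per node is already enough.

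**Proposition 3.1 (Prescribed test functions).** *Let $\beta=\alpha$ and $m\ge1$. If $\rho\in\mathcal P$ and $\phi$ are deterministic, with $\rho\le MU$ and $\operatorname{Lip}\phi\le1$, then*
$$\mathbb E\,|\tilde{\mathcal E}_\rho(\phi)-\mathcal E_\rho(\phi)|^2\le CM^2h^{d-\alpha}.$$

*Proof.* See Appendix B.1. ∎

The distance requires far more. Set

$$m_c=\frac{h^{-\alpha}L}{\log L\,\log\log L},\qquad Z=\sum_{z\in\mathbb Z^d\setminus\{0\}}|z|^{-d-\alpha}.$$

**Theorem 3.1 (Sharp threshold).** *Let $\beta=\alpha$ and $m/m_c\to\lambda\in[0,\infty]$. The following limits hold in probability.*

*(i) If $\lambda=0$, then $\operatorname{diam}\tilde W\to0$.*

*(ii) If $0<\lambda<\infty$, then $\|\tilde W-W^\kappa\|_\infty\to0$ with $\kappa=Z/(2\lambda)$. Moreover, $\liminf_n\|W^\kappa-W\|_\infty>0$.*

*(iii) If $\lambda=\infty$, then $\|\tilde W-W\|_\infty\to0$.*

*Consequently, for any sequence $m(n)$, we have $\|\tilde W-W\|_\infty\to0$ in probability if and only if $m/m_c\to\infty$.*

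*Proof.* See Appendices B.3–B.5. ∎

Informally, the threshold arises as follows. A typical node has about $D=mh^\alpha$ edges of macroscopic length, each of weight about $1/D$. When $D\ll L$, rare nodes have $k\approx L/\log(L/D)$ such edges. Putting half of the mass at such a node and spreading the rest over its neighbors gives total mobility

$$\frac kD\,\theta\Big(\frac12,\frac1{2k}\Big)\asymp\frac{k}{D\log k}.$$

This is of order one exactly when $m\asymp m_c$. The next inequality is what shows that no other arrangement of mass lowers the cost at larger $m$. Here $\|\cdot\|$ is the spectral norm.

**Lemma 3.1 (Logarithmic-mean interpolation).** *Let $M$ be a nonzero real symmetric matrix with $\sum_j|M_{ij}|\le R_i$, where $0<R_-\le R_i\le R_+$. Suppose that*
$$\Gamma:=\log\frac{R_-^3}{R_+\|M\|^2}>0.$$
*Then, for every $\rho\in\mathcal P$,*
$$\frac12\Big|\sum_{i,j}M_{ij}\,\theta(\rho_i,\rho_j)\Big|\le\frac{\langle R,\rho\rangle}{\Gamma}.$$

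*Proof.* The matrix $T=M\operatorname{diag}(R)^{-1}$ has norm at most $1$ on $\ell^1$ and at most $\|M\|/R_-$ on $\ell^2$. Let $0<t\le1/2$ and $p=1/(1-t)$. By the Riesz–Thorin theorem, its norm on $\ell^p$ is at most $(\|M\|/R_-)^{2t}$. With entrywise powers and products,

$$\|\rho^t\|_{1/t}=1,\qquad\|R\rho^{1-t}\|_p\le R_+^t\langle R,\rho\rangle^{1-t}\le(R_+/R_-)^t\langle R,\rho\rangle.$$

Hölder's inequality gives $|\langle\rho^t,M\rho^{1-t}\rangle|\le e^{-\Gamma t}\langle R,\rho\rangle$. By symmetry, $\frac12\sum_{i,j}M_{ij}\theta(\rho_i,\rho_j)=\int_0^{1/2}\langle\rho^t,M\rho^{1-t}\rangle\,dt$, and integration finishes the proof. ∎

### 3.2 Collapse below the threshold

**Theorem 3.2 (Diameter).** *Let $\beta=\alpha$ and $D=mh^\alpha$.*

*(i) There is a constant $A_0$ such that, for any sequence $m\ge1$, whp $(\operatorname{diam}\tilde W)^2\le DL^{A_0}$.*

*(ii) If $L^{-A}\le D\le L$ for a fixed $A>0$, then whp*
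$$(\operatorname{diam}\tilde W)^2\asymp\min\Big\{1,\ \frac{D\,\log L\,\log(e+L/D)}{L}\Big\}.$$

*Proof.* See Appendices B.1 and B.4. ∎

**Remark 3.1.** With $k_{\rm loc}$ fixed, the small-sampling condition [19, Assumption 3.4] keeps $m$ bounded. In that regime any two probability vectors are within distance $h^{\alpha/2}L^{O(1)}$. This does not contradict the fixed-grid results of [19]. It does show that a small error in $\tilde W$ gives no mesh-independent guarantee of accuracy.

The collapse also destroys geodesic convexity, the hypothesis behind the global accelerated rates of Wang and Li [18]. Let $\operatorname{Ric}(w)$ be the largest $K$ for which $\operatorname{Ent}(\rho)=\sum_i\rho_i\log(N\rho_i)$ is $K$-convex along $W_w$-geodesics. The full graph is translation invariant, so $\operatorname{Ric}(\nu)\ge0$ by [6, Section 5].

**Corollary 3.1 (Loss of convexity).** *If $\beta=\alpha$ and $m/m_c\to0$, then whp $\operatorname{Ric}(\tilde\nu)\le-c\,(\operatorname{diam}\tilde W)^{-2}$. In particular, $\operatorname{Ric}(\tilde\nu)\to-\infty$ in probability.*

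*Proof.* By [6, Theorem 1.5], $K$-convexity implies

$$\operatorname{Ent}(\rho)\le\tilde W(\rho,U)\,\tilde{\mathcal E}_\rho(\log\rho)^{1/2}-\tfrac K2\tilde W(\rho,U)^2.$$

Take $N\rho_i=1+\frac12\cos(2\pi i_1)$. The left side is at least $c$, and $\tilde{\mathcal E}_\rho(\log\rho)\le C$ whp by Proposition 3.1. Theorem 3.1(i) completes the proof. ∎

### 3.3 Other sparse graphs

The polynomial budget $m_c$ is a feature of the sampling law, and it can be avoided. Define the *long-range weight* of $w$ as $\sum_{|i-j|\ge1/4}w_{ij}$.

**Theorem 3.3 (Constructions and a general lower bound).** *There are constants $C_0,m_0,c,C>0$ such that the following hold.*

*(i) If $\beta=0$ and $m\ge C_0L^2$, then $\|\tilde W-W\|_\infty\to0$ in probability.*

*(ii) For all $m\ge m_0$ and $n\ge8$, there is an explicit graph $w$ with at most $mN$ edges and the same long-range weight as $\nu$, such that $\|W_w-W\|_\infty\le m^{-c}$.*

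*(iii) Let $m\ge2$ and $n\ge m^C$. Every graph $w$ on $V$ with at most $mN$ edges and at least half the long-range weight of $\nu$ satisfies $\|W_w-W\|_\infty\ge m^{-C}$.*

*Proof.* See Appendices B.3 and B.6. ∎

## 4 Conclusion

On periodic grids with $d\ge2$, the results describe how far the sparse approximation of [19] extends to the transport metric.

(i) Sampling from the Lévy kernel is consistent exactly when $m/m_c\to\infty$. No mesh-independent budget suffices.

(ii) Below this scale the metric collapses. At this scale, rare stars add the transport mechanism in (2.3).

(iii) Sampling with $\beta=0$ needs only $O(\log^2N)$ draws per node. Graphs of bounded degree can reach any fixed accuracy.

The threshold statements are asymptotic, and the iterated logarithms should not be read as numerical predictions for coarse grids. The results concern distances and do not estimate the error of individual Hamiltonian trajectories. The optimal exponent between parts (ii) and (iii) of Theorem 3.3 is not determined here.

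## Appendix A. Deterministic estimates

### A.1 Transport inside cubes

A cube of side $\ell$ is a product of $d$ cyclic intervals with $\ell/h$ points each. We call $w$ *$P$-regular* if, for all $\phi,x,y$,

$$\operatorname{Var}\phi\le P\,\mathcal E^w_U(\phi),\qquad W_w^2(\delta_x,\delta_y)\le P|x-y|^\alpha.$$

The first assertion below is a discrete version of [16, Proposition 1.1(iii)].

**Lemma A.1.** *Let $\ell_0\in h\mathbb N\cap[2h,1/4]$. Suppose that every cube $B$ of side $\ell\le\ell_0$ satisfies*
$$\operatorname{Var}_B\phi\le C\ell^\alpha\,\mathcal E^w_{U_B}(\phi)\quad\text{for all }\phi.\tag{A.1}$$
*Then any two probability vectors on such a cube are within distance $C\ell^{\alpha/2}$, and $w$ is $C\ell_0^{-d-2}$-regular. In particular, $\nu$ is $C$-regular.*

*Proof.* Given $x\in B$, choose cubes $\{x\}=B_0\subset B_1\subset\dots\subset B$ of sides $s_j=\min(2^jh,\ell)$. Cauchy–Schwarz gives
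$$\langle\phi,U_{B_j}-U_{B_{j-1}}\rangle^2\le2^d\operatorname{Var}_{B_j}\phi.$$
By (A.1), the curve $(1-t)U_{B_{j-1}}+tU_{B_j}$ has speed at most $Cs_j^{\alpha/2}t^{-1/2}$. Summing over $j$ yields $W_w(\delta_x,U_B)\le C\ell^{\alpha/2}$, and (2.1) gives the first claim.

Any two cubes of side $\ell_0$ are linked by a chain of at most $C/\ell_0$ such cubes, with consecutive ones sharing at least half their points. With the first claim, this gives $W_w^2(\delta_x,\delta_y)\le C\ell_0^{-2}|x-y|^\alpha$.

For these cubes $U_B\le\ell_0^{-d}U$, so $\operatorname{Var}_B\phi\le C\ell_0^{-d}\mathcal E_U^w(\phi)$. The squared difference of the means of $\phi$ on consecutive cubes obeys the same bound. Now $\operatorname{Var}\phi$ is the average of $\operatorname{Var}_B\phi$ over all translates of $B$, plus the variance of their means. It is therefore at most $C\ell_0^{-d-2}\mathcal E_U^w(\phi)$.

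Finally, $\nu_{ij}\ge c\ell^{-\alpha}/|B|$ within $B$, so $\nu$ satisfies (A.1) for all $\ell\le1/4$. ∎

### A.2 Smoothing and comparison

We compare metrics by smoothing curves, as in Gigli and Maas [7]. For $0<\varepsilon\le1/4$, let $\gamma_\varepsilon$ be the probability vector proportional to $(1-|z|/\varepsilon)_+$. Let $S$ be convolution with $(1-\varepsilon^\alpha)\gamma_\varepsilon+\varepsilon^\alpha U$. This kernel is symmetric and has Lipschitz constant at most $C\varepsilon^{-d-1}/N$. For $\rho\in\mathcal P$,

$$\varepsilon^\alpha U\le S\rho\le C\varepsilon^{-d}U,\qquad\operatorname{Lip}(S\phi)\le C\varepsilon^{-d-1}\|\phi\|_{L^1(U)}.\tag{A.2}$$

If $\mathcal F$ is translation invariant, convex in $\phi$ and concave in $\rho$, two applications of Jensen's inequality give

$$\mathcal F_\rho(S\phi)\le\mathcal F_{S\rho}(\phi).\tag{A.3}$$

**Lemma A.2 (Comparison).** *Let $T\in\{S,S^2\}$. Suppose that $\mathcal F'\ge\mathcal E^w$ for a $P$-regular $w$, and that one of $W_{\mathcal F},W_{\mathcal F'}$ is at most $W$. If*
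$$\mathcal F_\rho(T\phi)\le\mathcal F'_{T\rho}(\phi)+\omega\operatorname{Var}\phi\qquad\text{for all }\rho\in\mathcal P\text{ and all }\phi,$$
*then*
$$W_{\mathcal F'}\le W_{\mathcal F}+C\omega P\varepsilon^{-\alpha}+C(P\varepsilon^\alpha)^{1/2}.$$

*Proof.* Since $T\rho\ge\varepsilon^\alpha U$, we have $\operatorname{Var}\phi\le P\varepsilon^{-\alpha}\mathcal F'_{T\rho}(\phi)$. Hence
$$|Tv|_{\mathcal F',T\rho}\le(1+\omega P\varepsilon^{-\alpha})|v|_{\mathcal F,\rho}.$$
Regularity and (2.1) give $W_w^2(\mu,T\mu)\le CP\varepsilon^\alpha$. Applying $T$ to a curve and reconnecting its endpoints, we obtain
$$W_{\mathcal F'}\le(1+\omega P\varepsilon^{-\alpha})W_{\mathcal F}+C(P\varepsilon^\alpha)^{1/2}.$$
For any pair with $W_{\mathcal F}\le W_{\mathcal F'}$, the hypothesis gives $W_{\mathcal F}\le C$. The claim follows. ∎

Combining (A.2), (A.3) and Lemma A.2, first with $\varepsilon$ fixed and then letting $\varepsilon\to0$, gives the following implication for each fixed $\kappa\ge0$:

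$$\sup_{\rho\in\mathcal P,\ \operatorname{Lip}\phi\le1}\big(\tilde{\mathcal E}_\rho(\phi)-\mathcal E^\kappa_\rho(\phi)\big)\le o(1)\quad\Longrightarrow\quad W^\kappa\le\tilde W+o(1).\tag{A.4}$$

### A.3 Concentrated measures on the full graph

**Lemma A.3.** *If $H\subset V$ has $|H|\le vN$ with $0<v\le1/2$, then, for $\rho\in\mathcal P$ and $\operatorname{Lip}\phi\le1$,*
$$\mathcal E_\rho(\phi)\le\mathcal E_{\rho\mathbf 1_{H^c}}(\phi)+\frac C{\log(1/v)}.$$

*Proof.* Splitting at distance $v^{1/d}$ and using (2.2) gives $\sum_{i\in H}\nu_{ij}|i-j|^2\le Cv^{(2-\alpha)/d}$ for every $j$. Also, $\theta(s,t)\le s/a+e^at$ for every $a>0$, as one sees by separating the cases $s\le e^at$ and $s>e^at$. The pairs meeting $H$ therefore contribute at most $C/a+Ce^av^{(2-\alpha)/d}$. Take $a=\frac{2-\alpha}{2d}\log(1/v)$. ∎

**Lemma A.4.** *There is $s_0>0$ with the following property. Let $h\le s\le s_0$, and let $\mu\in\mathcal P$ be supported on at most $s^{-1/4}$ points. If $\langle\phi,\mu'-\mu\rangle\ge s/4$ for some $1$-Lipschitz $\phi$, then*
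$$W(\mu,\mu')\ge cs\sqrt{\log(1/s)}.$$

*Proof.* It suffices to consider curves $\rho_t$ from $\mu$ to $\mu'$ of length at most $\sqrt s$. Let $f$ be the distance to the support of $\mu$. Then $\langle f,\rho_t\rangle\le C\sqrt s$. The set $H=\{f\le s^{1/4}\}$ satisfies $\rho_t(H^c)\le Cs^{1/4}$ and $|H|/N\le Cs^{(d-1)/4}$. Lemma A.3 gives $\mathcal E_{\rho_t}(\phi)\le C/\log(1/s)$ along the curve. Integrating $\langle\phi,\dot\rho_t\rangle$ proves the claim. ∎

## Appendix B. Proofs of the main results

### B.1 Estimates valid for every budget

Let $\beta=\alpha$. Then $p_{ij}=\nu_{ij}/Z_h$, where $Z_h=\sum_j\nu_{ij}\sim Zh^{-\alpha}$. Since $p_{ij}\le Q_{ij}\le2mp_{ij}$, every edge that is present has weight between $c/D$ and $Ch^{-\alpha}$, where $D=mh^\alpha$.

*Proof of Proposition 3.1.* The estimator is unbiased. Distinct edge indicators have nonpositive covariance, because $(1-p-p')^m\le(1-p)^m(1-p')^m$. Their coefficients are nonnegative, so the variance is at most
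$$Ch^{-\alpha}(M/N)^2\sum_{i\ne j}\nu_{ij}|i-j|^4\le CM^2h^{d-\alpha}.\qquad∎$$

*Proof of Theorem 3.2(i).* We use the hierarchical argument from long-range percolation [2, 4]. Measure distances in the sup norm and in lattice units, and fix $a\in(\frac{d+\alpha}{2d},1)$.

Suppose $x,y$ are at distance $R\ge L^{C_1}$. The probability that no first draw from the box of radius $R^a$ around $x$ lands in the corresponding box around $y$ is at most $\exp(-cR^{2ad-d-\alpha})$. This is at most $N^{-3}$ if $C_1$ is large. Thus whp all such pairs of boxes are joined by an edge.

Let $\Delta(R)$ be the largest graph distance between points at distance at most $R$. Then
$$\Delta(R)\le\max\{dL^{C_1},\,2\Delta(R^a)+1\}.$$
After $O(\log L)$ iterations, we find that the graph diameter is at most $L^C$.

On an edge of weight $b$, the curve $(1-t)\delta_i+t\delta_j$ has speed at most $(b\min(t,1-t))^{-1/2}$. Crossing an edge therefore costs at most $C\sqrt D$. This proves the bound for Dirac masses, and (2.1) extends it to $\mathcal P$. ∎

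### B.2 Independence and concentration

In Appendices B.2–B.5 we assume one of the following:

- $\beta=\alpha$ and $D:=mh^\alpha\ge L^{-A}$;
- $\beta=0$ and $D:=m/L\ge C_0L$, with $C_0\ge1$ large.

In both cases $m\ge L^2$ for large $n$.

**Reduction to independent edges.** Give each node an infinite sequence of draws. Compare the first $m$ draws with initial segments of independent Poisson lengths, with means $m_\pm=(1\pm m^{-1/5})m$. Except with probability $2Ne^{-cm^{3/5}}=o(1)$, the original edge set lies between the two Poisson edge sets.

The latter have independent edges, with probabilities $Q^\pm_{ij}=1-e^{-2m_\pm p_{ij}}$. Separating the cases $p_{ij}\le m^{-1/2}$ and $p_{ij}>m^{-1/2}$ shows that $Q^\pm_{ij}/Q_{ij}\to1$ uniformly. The corresponding unbiased weights $\nu^\pm$ thus satisfy, whp,
$$(1-o(1))W_{\nu^+}\le\tilde W\le(1+o(1))W_{\nu^-}.$$
It suffices to prove the results for $\nu^\pm$. From now on $\tilde\nu$ denotes either of them. The weight $b_{ij}$ that an edge carries when present satisfies

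$$b_{ij}\asymp\nu_{ij}+|i-j|^{\beta-\alpha}/D,\tag{B.1}$$

and the edge is absent with probability at most $\exp(-cDh^d|i-j|^{-d-\beta})$.

**Parameters.** Put

$$\bar D=\min(D,L),\qquad k=\frac L{\log(e+L/\bar D)},\qquad\Xi=\frac{\bar D\log L}k,\qquad r=e^{-\sqrt{\log L}}.$$

Then $cL/\log L\le k\le L$ and $\bar D\le Ck$. We have $r=L^{-o(1)}$, and every positive power of $r$ decays faster than any power of $1/\log L$.

The quantity $\Xi$ is nondecreasing in $D$. For $\beta=\alpha$, substitution shows that $m/m_c\to\lambda\in(0,\infty)$ implies $\Xi\to\lambda$. Monotonicity extends this to $\lambda\in\{0,\infty\}$. For $\beta=0$ we have $\Xi\to\infty$. Finally, if $\Xi$ is bounded below, then eventually $\bar D\ge L/(\log L)^2$.

**Concentration inequalities.** We use three known bounds.

1. (Chernoff.) If $Y$ is a sum of independent variables in $[0,a]$, then $\mathbb P(Y\ge at)\le(e\,\mathbb EY/(at))^t$.
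2. (Tropp [17, Theorem 1.1].) Consider a sum of independent positive semidefinite matrices of dimension at most $N$, each of norm at most $2$. If its mean is $\mu I$, its least eigenvalue is at least $\mu/2$, except with probability $Ne^{-\mu/16}$.
3. (Bandeira and van Handel [1, Corollary 3.12 and Remark 3.13].) Let $X$ be a symmetric $N\times N$ matrix with independent centered entries on and above the diagonal. If $|X_{ij}|\le\sigma_*$ and $\sum_j\mathbb EX_{ij}^2\le\sigma^2$, then $\|X\|\le C(\sigma+\sigma_*\sqrt L)$, except with probability $N^{-1}$.

**Lemma B.1 (Local connectivity).** *Let $\ell_0$ be $c_0(\bar D/L)^{1/\alpha}$ rounded down to a multiple of $h$, with $c_0$ a small constant. Whp, $\tilde\nu$ satisfies (A.1) on all cubes of side at most $\ell_0$.*

*Proof.* On a cube $B$ of side $\ell\le\ell_0$, the graph dominates an Erdős–Rényi graph with edge probability $1-e^{-x}$, where $x=cD\ell^{-\beta}/|B|$. By the choice of $c_0$ or $C_0$, we can make $x|B|$ exceed any prescribed multiple of $L$.

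If $x\le8$, apply Tropp's bound to the unweighted Laplacian on mean-zero vectors. Its spectral gap is at least $cx|B|$, except with probability $Ne^{-cx|B|}$.

If $x>8$, every node misses fewer than $|B|/4$ edges, except with probability $N2^{|B|}e^{-x|B|/4}\le Ne^{-x|B|/8}$. The Laplacian of the complement then has norm at most $|B|/2$, so the gap is at least $|B|/2$.

In both cases the gap is at least $c|B|\min(1,x)$. By (B.1), the weights are at least $c\ell^{-\alpha}|B|^{-1}(1+1/x)$. Their product is at least $c\ell^{-\alpha}$, which is (A.1). A union bound over at most $N^2$ cubes finishes the proof. ∎

**Lemma B.2 (Row sums and spectral norm).** *Let $X_{ij}=(\tilde\nu_{ij}-\nu_{ij})\mathbf 1_{|i-j|>r}$. For any deterministic $R\in[r,\sqrt d]$, whp*
$$\max_i\sum_{j:\,|i-j|\le R}\tilde\nu_{ij}|i-j|^2\le CR^{2-\alpha}\frac k{\bar D},\qquad\|X\|\le Cr^{-\alpha}\frac{\sqrt L}{\bar D}.\tag{B.2}$$

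*Proof.* By (B.1), each summand in the first expression is at most $C(h^{2-\alpha}+R^{2-\alpha}/D)\le CR^{2-\alpha}/\bar D$. The mean of the sum is at most $CR^{2-\alpha}$. Chernoff's bound with $t=C_2k$ gives failure probability at most $(C\bar D/(C_2k))^{C_2k}$ per node. Since $k/\bar D\ge c(e+L/\bar D)^{1/2}$, this is at most $N^{-2}$ for large $C_2$.

For the second bound, (B.1) gives $|X_{ij}|\le Cr^{-\alpha}/\bar D$ and
$$\sum_j\mathbb EX_{ij}^2\le\sum_{j:\,|i-j|>r}\nu_{ij}b_{ij}\le Cr^{-2\alpha}/\bar D.$$
Apply the Bandeira–van Handel bound and use $\bar D\le L$. ∎

### B.3 Consistency

**Lemma B.3 (Uniform mobility bound).** *Whp the following holds for all $\rho\in\mathcal P$ and all $1$-Lipschitz $\phi$. If the numbers $R_i\ge\sum_j|X_{ij}|(\phi_i-\phi_j)^2$ lie between two fixed positive multiples of $k/\bar D$, then*
$$\tilde{\mathcal E}_\rho(\phi)\le\mathcal E_\rho(\phi)+\frac{1+o(1)}{\log L}\langle R,\rho\rangle.\tag{B.3}$$
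*In particular, $\tilde{\mathcal E}_\rho(\phi)\le\mathcal E_\rho(\phi)+C/\Xi$.*

*Proof.* Subtract a constant so that $|\phi|\le\sqrt d$, and put $M_{ij}=X_{ij}(\phi_i-\phi_j)^2$. Expanding the square gives $\|M\|\le4d\|X\|$. By (B.2), Lemma 3.1 applies (unless $M=0$, which is trivial) with
$$\Gamma\ge\log(ck^2r^{2\alpha}/L)=(1-o(1))\log L.$$
This controls the edges longer than $r$. The remaining edges contribute at most $Cr^{2-\alpha}k/\bar D=o(k/(\bar D\log L))$, which proves (B.3). By (2.2) and (B.2), the choice $R_i=Ck/\bar D$ is always allowed. ∎

**Lemma B.4 (Upper bound on distances).** *If $\bar D\ge L/(\log L)^2$, then whp $\tilde W\le W+o(1)$.*

*Proof.* By Lemmas A.1 and B.1, $\tilde\nu$ is $P$-regular with $P=(\log L)^C$. Let $\phi$ have mean zero and variance one, and let $\psi$ be its truncation to $[-K,K]$, where $K=L^{1/8}$. Then $\|\phi-\psi\|_{L^1(U)}\le1/K$.

Let $\mathcal E^>$ be the part of $\mathcal E$ carried by edges longer than $r$. By (2.2), (A.2) and (A.3),
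$$\mathcal E_\rho(S\phi)\le\mathcal E^>_{S\rho}(\psi)+C\varepsilon^{-2d-2}(K^{-1}+r^{2-\alpha}).$$
The integral formula for $\theta$ and (A.2) give, for any vectors $f,g$,
$$\Big|\sum_{i,j}X_{ij}\,\theta\big((S\rho)_i,(S\rho)_j\big)f_ig_j\Big|\le C\varepsilon^{-d}\|X\|\,\|f\|_\infty\|g\|_\infty.$$
Expand $(\psi_i-\psi_j)^2$ and apply this bound to each term. Since truncation decreases $\tilde{\mathcal E}$, we get
$$\mathcal E^>_{S\rho}(\psi)\le\tilde{\mathcal E}_{S\rho}(\phi)+C\varepsilon^{-d}K^2\|X\|.$$
Both $K^{-1}$ and $K^2\|X\|$ are eventually below $r^{2-\alpha}$. Lemma A.2 therefore applies to $\mathcal F=\mathcal E$ and $\mathcal F'=\tilde{\mathcal E}$, with $\omega=C\varepsilon^{-2d-2}r^{2-\alpha}$. Taking $\varepsilon$ to be a small positive power of $r$ makes both error terms tend to zero. ∎

*Proof of Theorems 3.1(iii) and 3.3(i).* In both cases $\Xi\to\infty$. Lemma B.4 gives the upper bound on $\tilde W$. Lemma B.3 and (A.4), with $\kappa=0$, give the lower bound. ∎

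### B.4 Stars and collapse

In this subsection and the next, $\beta=\alpha$ and $L^{-A}\le D\le L$.

**Lemma B.5 (Existence of stars).** *There is a constant $C_3$ with the following property. Fix $\eta>0$, let $\ell\le1/4$ be a side length with $\ell=N^{-o(1)}$, and let $q\le L$ be a positive integer satisfying*
$$q\log\frac{C_3L}{D\ell^d}\le(1-\eta)L.$$
*Whp, for all disjoint cubes $B,B'$ of side $\ell$, some $i\in B$ has $q$ neighbors in $B'$.*

*Proof.* Split $B'$ into $q$ groups of size at least $|B'|/(2q)$. A given $i\in B$ has a neighbor in a given group with probability at least $1-e^{-cD\ell^d/q}\ge D\ell^d/(C_3L)$. It has one in every group with probability at least $N^{-1+\eta}$. These events are independent for the $N^{1-o(1)}$ nodes of $B$. They all fail with probability at most $\exp(-N^{\eta-o(1)})$, and there are at most $N^2$ pairs of cubes. ∎

Suppose $i$ is joined to a set $J$ of $q\ge2$ nodes by edges of weight at least $b$. By Cauchy–Schwarz, the curve $\rho_t=(1-t)\delta_i+tU_J$ satisfies

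$$|\dot\rho_t|^2_{\tilde{\mathcal E},\rho_t}\le\frac1{bq\,\theta(1-t,t/q)}\le\frac{2\log q}{bq\min(t,1-t)}.\tag{B.4}$$

*Proof of Theorem 3.2(ii).* Lemma B.5 applies with $\ell=\ell_0$, $\eta=1/2$ and $q=\lfloor ck\rfloor$ for small $c$. Given $x,y$, choose cubes $B\ni x$ and $B'\ni y$ of side $\ell_0$. By Lemmas A.1 and B.1, any rearrangement within either cube costs at most $C\ell_0^{\alpha/2}\le C\sqrt\Xi$.

If the cubes are disjoint, a star connects them, and (B.4) bounds its crossing cost by $C(D\log q/q)^{1/2}\le C\sqrt\Xi$. If they intersect, no crossing is needed. By (2.1), $\operatorname{diam}\tilde W\le C\sqrt\Xi$. When $\Xi\ge1$, Lemma B.4 also gives $\operatorname{diam}\tilde W\le C$.

Conversely, Lemma B.3 gives $\tilde{\mathcal E}_\rho(\phi)\le C(1+1/\Xi)$ for $\phi=|\cdot-x|$ and all $\rho$. Hence $\tilde W^2(\delta_x,\delta_y)\ge c|x-y|^2\min(1,\Xi)$. ∎

*Proof of Theorem 3.1(i).* Use Theorem 3.2(i) for those $n$ with $D\le L^{-A_0-1}$. For the others, use Theorem 3.2(ii) and $\Xi\to0$. ∎

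### B.5 The critical regime

*Proof of Theorem 3.1(ii).* Put $b=Z/(2D)$. For fixed $\eta>0$, every sampled edge longer than $\eta$ has weight $(1+o(1))b$, because its probability is $(1+o(1))2m\nu_{ij}/Z_h$. Moreover,

$$k\log(k/D)\sim k\log(L/D)\sim L,\qquad\log k\sim\log L,\qquad\frac{bk}{\log L}\to\kappa.\tag{B.5}$$

Lemma B.4 applies throughout.

**Step 1: Lower bound.** Fix a small $\eta>0$, and let $\deg_i$ count the edges at $i$ that are longer than $\eta$. Its mean is at most $C\eta^{-\alpha}D$. By Chernoff's bound and (B.5), for fixed $t>0$,
$$\mathbb P(\deg_i\ge tk)\le N^{-t+o(1)}.$$
Thus whp $\max_i\deg_i\le(1+\eta)k$, and the set $H=\{i:\deg_i\ge\eta k\}$ has at most $N^{1-\eta/2}$ elements.

Let $\eta'=\eta+\eta^{2-\alpha}$. Use (B.2) for the edges of length at most $\eta$, and (2.2) for the mean part of $X$. For every $1$-Lipschitz $\phi$, we may then take
$$R_i=bk\Big(\mathbf 1_H(i)\max_j(\phi_i-\phi_j)^2+C\eta'\Big)$$
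in (B.3). Together with Lemma A.3, this gives
$$\tilde{\mathcal E}_\rho(\phi)\le\mathcal E_{\rho\mathbf 1_{H^c}}(\phi)+\kappa\sum_{i\in H}\rho_i\max_j(\phi_i-\phi_j)^2+C\eta'+o(1)\le\mathcal E^\kappa_\rho(\phi)+C\eta'+o(1).$$
Since $\eta$ is arbitrary, (A.4) yields $W^\kappa\le\tilde W+o(1)$ whp.

**Step 2: Transport between two points.** Let $\mu_t=(1-t)\delta_x+t\delta_y$. We claim that whp, uniformly in $x,y$ and $0\le t_0\le t_1\le1$,

$$\tilde W(\mu_{t_0},\mu_{t_1})\le\int_{t_0}^{t_1}\frac{dt}{\sqrt{\kappa(1-t)}}+o(1).\tag{B.6}$$

Fix a small $\eta$, and take cubes $B\ni x$ and $B'\ni y$ of side $h\lfloor\eta/h\rfloor$. If they are within distance $\eta$, Lemma B.4 bounds the left side by $C\eta^{\alpha/2}+o(1)$.

Otherwise, Lemma B.5 and (B.5) provide a star with center $i\in B$ and leaves $J\subset B'$, where $|J|=q=\lfloor(1-2\eta)k\rfloor$. By Lemma B.4, replacing $\mu_t$ with $(1-t)\delta_i+tU_J$ costs at most $C\eta^{\alpha/2}+o(1)$. For $0<t<1$,
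$$bq\,\theta(1-t,t/q)\to(1-2\eta)\kappa(1-t).$$
By (B.4) and dominated convergence, the resulting bound on the speed converges in $L^1(0,1)$. Letting $\eta\to0$ proves (B.6).

By homogeneity and $\operatorname{diam}\tilde W\le C$, (B.6) has the following consequence. If $a>0$, $g\in\mathbb R$ and $\pi=a\delta_x+|g|(\delta_x+\delta_y)$, then

$$\tilde W^2\big(\pi,\ \pi+g(\delta_y-\delta_x)\big)\le\frac{g^2}{\kappa a}+o(1)\|\pi\|_1.\tag{B.7}$$

Similarly, Lemma B.4 gives $\tilde W^2(\pi,\pi')\le W^2(\pi,\pi')+o(1)\|\pi\|_1$ for nonnegative vectors of equal mass.

**Step 3: Decomposition of a curve.** Fix $0<\varepsilon\le1/4$. Given $\mu,\mu'$, choose a connecting curve $(\rho_t)_{0\le t\le1}$ with $\mathcal E^\kappa$-speed at most $\Lambda=W^\kappa(\mu,\mu')+\varepsilon\le C$. Divide $[0,1]$ into intervals of length $\tau$, to be chosen independently of $n$.

On one interval $[t,t+\tau]$, let $\bar\rho$ be the average of the curve and $v=(\rho_{t+\tau}-\rho_t)/\tau$. Concavity in $\rho$ gives $|v|_{\mathcal E^\kappa,\bar\rho}\le\Lambda$. Equivalently,
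$$\sup_\phi\ \min_{\rho',\sigma}\Big\{2\langle\phi,v\rangle-\mathcal E_{\rho'}(\phi)-\kappa\sum_{i\ne j}\sigma_{ij}(\phi_i-\phi_j)^2\Big\}\le\Lambda^2,$$
where the minimum runs over nonnegative $\rho',\sigma$ with $\bar\rho_i=\rho'_i+\sum_j\sigma_{ij}$.

The expression is continuous, concave in $\phi$, and convex on the compact convex set of pairs $(\rho',\sigma)$. Sion's minimax theorem [15] therefore allows us to exchange the two operations. For fixed $(\rho',\sigma)$, the dual of a sum of nonnegative quadratic forms is the infimal convolution of their duals. We obtain $\rho',\sigma,v'$ and $G$ such that

$$v=v'+\sum_{i\ne j}G_{ij}(\delta_j-\delta_i),\qquad|v'|^2_{\mathcal E,\rho'}+\sum_{i\ne j}\frac{G_{ij}^2}{\kappa\sigma_{ij}}\le\Lambda^2,\tag{B.8}$$

with the convention $0/0=0$. In particular, $\sum|G_{ij}|\le C$. We also have $|\langle\phi,v'\rangle|\le C\operatorname{Lip}\phi$ and $|\langle\phi,\bar\rho-\rho_t\rangle|\le C\tau\operatorname{Lip}\phi$. Testing against translates of the kernel of $S$ gives the entrywise bounds
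$$|Sv'|\le C\varepsilon^{-d-1}U,\qquad|S\bar\rho-S\rho_t|\le C\tau\varepsilon^{-d-1}U.$$

**Step 4: Upper bound.** Define
$$\pi^0=(1-\varepsilon)S\rho'+\tau|Sv'|,\qquad\pi^{ij}=(1-\varepsilon)\sigma_{ij}\delta_i+\tau|G_{ij}|(\delta_i+\delta_j).$$
If $\tau\le c\varepsilon^{d+2+\alpha}$, the preceding bounds and $S\bar\rho\ge\varepsilon^\alpha U$ imply
$$\pi^0+\sum_{i\ne j}S\pi^{ij}\le(1-\varepsilon)S\bar\rho+C\tau\varepsilon^{-d-1}U\le S\rho_t.$$
We can therefore pass from $S\rho_t$ to $S\rho_{t+\tau}$ by moving these pieces and leaving the remainder fixed.

Move $\pi^0$ to $\pi^0+\tau Sv'$. The connecting segment dominates $(1-\varepsilon)S\rho'$. By (A.3), its squared $W$-length is at most $\tau^2|v'|^2_{\mathcal E,\rho'}/(1-\varepsilon)$.

Each $S\pi^{ij}$ is an average of translates of $\pi^{ij}$. Move every translate using (B.7), with $g=\tau G_{ij}$. The pieces have total mass at most one, so (2.1), Step 2 and (B.8) give
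$$\tilde W^2(S\rho_t,S\rho_{t+\tau})\le\frac{\tau^2\Lambda^2}{1-\varepsilon}+o(1).$$
Sum the distances over the fixed number of intervals, and reconnect the endpoints by Lemma B.4. This yields
$$\tilde W(\mu,\mu')\le\frac{W^\kappa(\mu,\mu')+\varepsilon}{\sqrt{1-\varepsilon}}+C\varepsilon^{\alpha/2}+o(1).$$
Letting $\varepsilon\to0$ and using Step 1 proves $\|\tilde W-W^\kappa\|_\infty\to0$.

**Step 5: The two metrics differ.** Take $|x-y|\ge1/4$, $\mu=\frac12(\delta_x+\delta_y)$ and $\mu'=\mu+s(\delta_y-\delta_x)$. Choosing $\sigma=\rho$ in (2.3) along the segment gives $W^\kappa(\mu,\mu')\le s/\sqrt\kappa$. Lemma A.4 gives $W(\mu,\mu')\ge cs\sqrt{\log(1/s)}$. For a sufficiently small fixed $s$, the difference is at least $s$ whenever $h\le s$. ∎

The last assertion of Theorem 3.1 follows by passing to subsequences along which $m/m_c$ converges in $[0,\infty]$, and recalling that $\operatorname{diam}W\ge c$.

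### B.6 Graphs of bounded average degree

*Proof of Theorem 3.3(ii).* Put $r_0=m^{-1/(2d)}$. Partition $\{z\in V:|z|>r_0\}$ into at most $m-d$ cells $I$ of diameter at most $Cr_0^2$, each contained in $\{|z|<1/4\}$ or in its complement. Choose $z_I\in I$, and let $\nu(I)=\sum_{z\in I}\nu_{0z}$. Define
$$w'_{i,i+z}=\frac12\sum_I\nu(I)\big(\mathbf 1_{z=z_I}+\mathbf 1_{z=-z_I}\big).$$
Obtain $w$ from $w'$ by adding weight $\xi h^{-2}$ to each lattice edge, with $\xi\le1/4$ to be chosen. This graph is translation invariant, has at most $mN$ edges, and has the same long-range weight as $\nu$. It is $C/\xi$-regular. Indeed, the lattice Poincaré inequality bounds the variance, and crossing one lattice edge costs at most $Ch/\sqrt\xi$.

Let $\operatorname{Var}\phi=1$, and consider the even function
$$g(z)=\sum_i\theta\big((S\rho)_i,(S\rho)_{i+z}\big)\big((S\phi)_i-(S\phi)_{i+z}\big)^2.$$
The functions $NS\rho$ and $S\phi$ are $C\varepsilon^{-d-1}$-Lipschitz, and $\theta$ is $\varepsilon^{-C}$-Lipschitz on $[\varepsilon^\alpha,C\varepsilon^{-d}]^2$. Hence $g(z)\le\varepsilon^{-C}|z|^2$ and $\operatorname{Lip}g\le\varepsilon^{-C}$. By (2.2),
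$$\big|\mathcal E^{w'}_{S\rho}(S\phi)-\mathcal E_{S\rho}(S\phi)\big|\le\varepsilon^{-C}r_0^{2-\alpha}.$$
The lattice edges add between $0$ and $\varepsilon^{-C}\xi$ to the first form. Both $\mathcal F=\mathcal E$ and $\mathcal F=\mathcal E^w$ satisfy, by (A.3),
$$\mathcal F_\rho(S^2\phi)\le\mathcal F_{S\rho}(S\phi)\le\mathcal F_{S^2\rho}(\phi).$$
Lemma A.2 with $T=S^2$ therefore applies in both directions. Taking $\varepsilon=\xi^{2/\alpha}$ in the first direction, and any $\varepsilon\le1/4$ in the second, we get
$$W_w\le W+\xi^{-C}r_0^{2-\alpha}+C\sqrt\xi,\qquad W\le W_w+\varepsilon^{-C}(r_0^{2-\alpha}+\xi)+C\varepsilon^{\alpha/2}.$$
Choose $\xi$ to be a small positive power of $1/m$, and then $\varepsilon$ to be a small positive power of $\xi$. ∎

*Proof of Theorem 3.3(iii).* Let $q_i$ and $a_i$ be the number and total weight of the edges at $i$ of length at least $1/4$. By assumption, $\sum_ia_i\ge cN$ and $\sum_i(q_i+m)\le3mN$. Some $i$ therefore satisfies $a_i\ge c(q_i+m)/(3m)$. The heaviest $\min(q_i,m)$ of these edges have total weight at least $c/3$.

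Let $J$ be the set of their other endpoints, and let $\chi$ be the probability vector on $J$ proportional to $w_{ij}$. For $s\le1/4$, put
$$\mu=\tfrac12(\delta_i+U_J),\qquad\mu'=\mu+s(\chi-\delta_i).$$
Along the connecting segment, $\theta(\rho_i,\rho_j)\ge\frac14\theta(1,1/m)\ge1/(8\log m)$ for $j\in J$. Since
$$\langle\phi,\chi-\delta_i\rangle^2\le\sum_{j\in J}\chi_j(\phi_j-\phi_i)^2,$$
we obtain $W_w(\mu,\mu')\le Cs\sqrt{\log m}$.

Take $s=m^{-C_4}$ with $C_4$ large, and assume $n\ge m^{C_4}$. The measure $\mu$ has at most $m+1\le s^{-1/4}$ atoms. Lemma A.4, with $\phi=|\cdot-i|$, gives $W(\mu,\mu')\ge cs\sqrt{C_4\log m}$. For sufficiently large $C_4$, the two distances differ by at least $s$. ∎
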